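# Learning Job Orders Without Committing to Them

Claude

*Autonomous unpublished manuscript*

## Abstract

A predicted job order is a standard form of advice for minimizing weighted completion time. When both weights and sizes change between instances, the known no-regret learner keeps a distribution over all $n!$ orders. We ask whether the difficulty lies in learning the order or in announcing it before any job has run, and we show that it is the latter. Measure cost so that every schedule costs at most $n$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, an efficient learner that announces its order loses $n^{1-o(1)}$ per instance to the best fixed order. We give an efficient learner that observes only the jobs it has finished and loses $O(\log n)$. If the weights are visible in advance, we obtain the minimax regret $\Theta(n\sqrt T)$ in $O(n^2)$ time per instance, a factor $\sqrt{n\log n}$ below the exponential-time bound. The main tool is a non-clairvoyant, non-preemptive scheduler that follows arbitrary, possibly cyclic, pairwise priorities. Each job's expected wait is within $O(P\log n)$ of the total size of the jobs with priority over it, where $P$ bounds the sizes. This bound is optimal.

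## 1 Introduction

An algorithm with predictions is useful only if its predictions can be learned. Khodak, Balcan, Talwalkar and Vassilvitskii [13] showed that online learning does this efficiently for many problems. Their last example is an exception. It concerns the permutation predictions of Lindermayr and Megow [15], for $n$ jobs whose weights and sizes are revealed after completion. For costs bounded by $WPn$, they obtain regret $WPn\sqrt{2nT\log n}$ by treating every permutation as an expert [13, Theorem E.1], and they leave efficient learning open.

That formulation has the learner hand over a complete order before the machine starts. The machine, however, only ever needs the next job. We therefore ask: *how does the difficulty of competing with the best order depend on when the order must be fixed?*

We compare three kinds of scheduler. A **committed** scheduler fixes its order knowing nothing about the current instance. An **adaptive** one chooses each job after seeing the weights and sizes of the finished jobs. An **informed** one also sees all weights at the start, as is usual in non-clairvoyant scheduling. Table 1 gives our answer.

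**Table 1:** Results in units of $WP$, where $W$ bounds the total weight and $P$ bounds each size.

| Scheduler | Optimal excess cost of following pairwise priorities | Poly-time regret | Regret lower bounds |
|---|---|---|---|
| Committed | $\Theta(n)$ | $nT$ (trivial) | $n^{1-\varepsilon}T$ † |
| Adaptive | $\Theta(\log n)$ | $n\sqrt{nT/8}+6T\ln n$ | $\Omega(n\sqrt{nT})$ for $T\ge n$, and $\Omega(T)$ † |
| Informed | $0$ | $0.3\,n\sqrt T$ | $\Omega(n\sqrt T)$ |

† For poly-time learners, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. All other bounds are unconditional.

Our algorithms learn separately for each pair of jobs which should go first. This is easy, but the answers may contain cycles, so the work lies in following them. Our contributions are the following.

1. **Known weights:** Cyclic priorities can be followed at no expected cost. This gives an efficient learner with optimal regret, although computing the order it competes with is NP-hard.
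2. **Nothing known in advance:** Our main result is that they can be followed with $O(P\log n)$ expected extra delay per job, using one random bit from each finished job. The resulting regret is minimax optimal for $n\le T\le n^3/\log^2n$. Against the stronger benchmark of the best pairwise priorities, it is optimal for all $T\ge n$.
3. **Lower bounds:** The logarithmic delay is necessary, and no efficient committed learner does much better than the trivial bound. The problem left open in [13] thus has a negative answer in its original protocol.

## 2 Related work

Lindermayr and Megow [15] introduced permutation predictions for weighted completion time and showed how to use them robustly. They also describe these predictions as efficiently PAC-learnable. This is so when the weights are fixed or independent of the sizes, since Smith's rule applied to the means is then optimal. Theorem 5.3 shows that, for learners that output a permutation, it cannot extend to arbitrary joint distributions unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Other work selects among several given predictors while scheduling a single unweighted instance [9, 10].

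With equal weights or equal sizes, the cost is linear in the job ranks and efficient optimal learners are known [1, 17]. See [11] for precedence constraints. The closest of these is Ailon's [1], which is analyzed as one two-expert algorithm per pair and whose lower-bound instance we reuse. In his setting the pairwise preferences come from a score vector, and the best order in hindsight is found by sorting. Both properties fail when weights and sizes vary together. For that case we know of no improvement on [13].

QuickSort on cyclic tournaments was analyzed by Ailon, Charikar and Newman [2]. Ailon and Mohri [3] proved that it preserves bipartite ranking loss exactly, which amounts to the equal-weight case of Lemma 3.2. The weighted cancellation over directed triangles (Claim 3.1) underlies Ambühl and Mastrolilli's removal of cycles in offline scheduling [4], where all data are known. Lemma 3.2 is a short step from these two works. The new problem in Section 4 is that the pivot distribution is unknown, and a job can be examined only by running it.

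Feedback arc set is a familiar obstacle to learning orders [7, 14]. Hazan, Kale and Shalev-Shwartz [12] avoid it by improper learning when only one announced pair must be ordered in each round. Our learners must order all $n$ jobs in every round.

## 3 Overview and application to known weights

**Weighted completion time:** An instance has $n\ge3$ jobs, with weights $w\in\mathbb R^n_{\ge0}$ and sizes $p\in\mathbb R^n_{\ge0}$ satisfying known bounds $\|w\|_1\le W$ and $\|p\|_\infty\le P$. The jobs run on one machine without preemption. The cost is $\sum_jw_jC_j$, where $C_j$ is the completion time of job $j$. Under this normalization costs are at most $WPn$, the bound used in [13]. For a vector $v$ and a set $S$ we write $v(S)=\sum_{j\in S}v_j$.

A **pairwise prediction** is an element of
$$\mathcal X=\{X\in[0,1]^{n\times n}: X_{ii}=1,\ X_{ij}+X_{ji}=1\text{ for }i\ne j\}.$$
Its nominal completion times and nominal cost are
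$$\bar C_j(X)=\sum_iX_{ij}p_i,\qquad U(X)=\sum_jw_j\bar C_j(X)\in[0,WPn].$$
An integral $X$ is a tournament, and we write $i\to j$ if $i\neq j$ and $X_{ij}=1$. We identify a permutation $\pi$ with its transitive tournament, so $U(\pi)$ is its true cost. The prediction error of [15] is $U(\pi)-\mathrm{OPT}$.

On a fixed sequence of instances with costs $U_1,\dots,U_T$, a learner that runs the orders $\pi_t$ has **regret** $\mathbb E\sum_tU_t(\pi_t)-\min_\pi\sum_tU_t(\pi)$. Its **pairwise regret** is defined with the minimum over $\mathcal X$ and is at least as large. Running times count arithmetic operations.

**Step 1 - Following a pairwise prediction:** Both of our schedulers first draw a tournament from $X$, orienting each pair as $i\to j$ with probability $X_{ij}$. This preserves every $\bar C_j$ in expectation, so in analyzing them we may assume that $X$ is a tournament.

Both then refine an ordered partition of the jobs into blocks, discarding empty blocks. The **value** of an ordered partition is the nominal cost of the tournament that agrees with $X$ inside blocks and points forward between them. A single block has value $U(X)$. A partition into singletons has the cost of the corresponding order.

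Reversing an arc $i\to j$ changes the nominal cost by $\Delta_{ij}=p_jw_i-p_iw_j$. For a block $S$ and a job $k\in S$, let
$$L_k=\{i\in S:i\to k\},\qquad R_k=\{j\in S:k\to j\},\qquad F_k=\sum_{j\in R_k,\ i\in L_k:\ j\to i}\Delta_{ji}.$$
Thus $F_k$ is the change caused by placing all of $L_k$ ahead of all of $R_k$.

**Claim 3.1.** *If $a$ is a linear combination of $w$ and $p$, then $\sum_{k\in S}a_kF_k=0$.*

*Proof.* The terms of the sum correspond to directed triangles in $S$ with one marked vertex. The triangle $k\to j\to i\to k$ contributes
$$a_k(p_iw_j-p_jw_i)+a_j(p_kw_i-p_iw_k)+a_i(p_jw_k-p_kw_j),$$
which vanishes for $a=w$ and for $a=p$. ∎

**Lemma 3.2.** *Given $X\in\mathcal X$ and $w$, one can sample in $O(n^2)$ time an order $\pi$ such that $\mathbb EU(\pi)=U(X)$ for every $p$.*

*Proof.* While some block $S$ has $|S|\ge2$ and $w(S)>0$, pick $k\in S$ with probability $w_k/w(S)$ and replace $S$ by $(L_k,\{k\},R_k)$. The value changes by $F_k$, which has mean zero by Claim 3.1. Finally, order each block of weight zero arbitrarily. This leaves the value unchanged, since $\Delta_{ij}=0$ inside such a block. ∎

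**Step 2 - Learning the pairs:** Up to a term independent of $X$,
$$U_t(X)=\sum_{i<j}X_{ij}\,g_{t,ij},\qquad g_{t,ij}=p_{t,i}w_{t,j}-p_{t,j}w_{t,i}. \tag{1}$$
Learning $X$ is therefore online linear optimization over a cube.

An informed learner also knows in advance that $g_{t,ij}\in[-u,v]$, where $u=Pw_{t,i}$ and $v=Pw_{t,j}$. To exploit this, let $\Psi(G)=\frac1\alpha\ln(1+e^{-\alpha G})$ and $G=\sum_{s<t}g_{s,ij}$, and predict
$$X_{t,ij}=\frac{\Psi(G-u)-\Psi(G+v)}{u+v}, \tag{2}$$
or $1/2$ if $u=v=0$. Since $-1<\Psi'<0$, this lies in $[0,1]$. The rule is exponential weights with the derivative of the potential replaced by a secant slope, as in binomial option hedging [8].

**Theorem 3.3.** *Suppose the weights are visible at the start of each instance.*

1. *Every $X\in\mathcal X$ can be followed with expected cost exactly $U(X)$.*
2. *For any distribution over instances, a poly-time algorithm takes $O\big((\frac{WPn}{\varepsilon})^2\log\frac2\delta\big)$ samples and, with probability at least $1-\delta$, returns a scheduler of expected cost at most $\min_{X\in\mathcal X}\mathbb EU(X)+\varepsilon$.*
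3. *On any sequence of instances, rule (2) combined with Lemma 3.2 takes $O(n^2)$ time per instance and has pairwise regret at most $0.3\,WPn\sqrt T$.*

*Proof.* The first part is Lemma 3.2.

For the third, fix a pair and a round with $u+v>0$, and let $h(g)=X_{t,ij}\,g+\Psi(G+g)-\Psi(G)$. This function is convex, and (2) gives $h(-u)=h(v)$. Let $\xi\in\{-u,v\}$ be a random variable with mean zero, so that its variance is $uv$. Since $\Psi''\le\alpha/4$,
$$h(g_{t,ij})\le\mathbb Eh(\xi)=\mathbb E\Psi(G+\xi)-\Psi(G)\le\frac\alpha8P^2w_{t,i}w_{t,j}.$$
The same bound is trivial if $u=v=0$. Now sum over $t$, using $\Psi(0)=\frac{\ln 2}\alpha$ and $\Psi(G)\ge\max\{0,-G\}$. The regret on this pair is at most
$$\frac{\ln2}\alpha+\frac\alpha8P^2\sum_tw_{t,i}w_{t,j}.$$
As $\sum_{i<j}w_{t,i}w_{t,j}\le W^2/2$, the total is at most $\frac{n^2\ln2}{2\alpha}+\frac{\alpha W^2P^2T}{16}$. For $\alpha=\frac n{WP}\sqrt{8\ln 2/T}$ this equals $WPn\sqrt{T\ln2/8}\le0.3\,WPn\sqrt T$.

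The second part follows from the third by online-to-batch conversion (Lemma A.1). ∎

The sampled order can be passed to the preemptive time-sharing algorithm of [15, Theorem 10]. For any $\lambda\in(0,1)$, that algorithm has cost at most $\min\{U(\pi)/(1-\lambda),\,2\,\mathrm{OPT}/\lambda\}$. Hence the same robustness-consistency trade-off holds in expectation for cyclic predictions.

When weights are visible, it is also natural to compete with orders that depend on them. For predicted sizes $y\in\mathbb R^n_{>0}$, let $\pi_y(w)$ sort the jobs by non-increasing $w_j/y_j$, breaking ties by index. The same reduction handles this benchmark (proof in A.2).

**Corollary 3.4.** *From $T$ i.i.d. instances, a poly-time algorithm produces an informed scheduler whose expected cost, averaged also over the sample, is at most $\inf_y\mathbb EU(\pi_y(w))+3WPn\sqrt{n/T}$.*

## 4 Scheduling when nothing is known in advance

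Claim 3.1 calls for pivots drawn in proportion to weight or size, and an adaptive scheduler knows neither. We instead run a uniformly random job and decide afterwards whether to use it as a pivot. By then the job has been executed out of turn, and we must bound the damage this does.

> **Algorithm 1 (run, then pivot).** Start with all jobs in one block. Until all jobs are finished:
>
> 1. Let $S$ be the first block of unfinished jobs. Run a uniformly random job $k\in S$.
> 2. With probability $a_k$, **split**: replace $S$ by $(\{k\},L_k,R_k)$. Otherwise replace $S$ by $(\{k\},S\setminus\{k\})$.

Here $a\in[0,1]^n$ is a linear combination of $p$ and $w$ with fixed coefficients, so $a_k$ is known once $k$ finishes. Our main choice is $a=p/P$, which never looks at the weights.

**The cost of one step:** Moving $k$ to the front of $S$ changes the value by $\sum_{i\in L_k}\Delta_{ik}$, and a split adds $F_k$. The latter contributes $\frac1{|S|}\sum_ka_kF_k=0$ in expectation. Conditioned on the past, the expected change in value is therefore
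$$\frac1{|S|}\sum_{i,k\in S:\ i\to k}(p_kw_i-p_iw_k)=\frac1{|S|}\sum_{k\in S}p_k\big(w(L_k)-w(R_k)\big). \tag{3}$$
A block may see many steps before it splits. However, the right side of (3) weights each $k$ by $p_k$, just as the splitting rule does. This lets us charge the cost of all steps to the splits, and each job takes part in few of those.

**Lemma 4.1.** *Let $D_j$ be the number of splits in which $j\in L_k\cup R_k$. For every tournament and every $a\in[0,1]^n$,*
$$\mathbb ED_j\le6\ln(1+\|a\|_1/3)\le6\ln n.$$

*Proof.* Let $A$ be the $a$-mass of the block containing $j$ while $j$ is unfinished, and let $A=0$ afterwards. Steps on other blocks change neither $A$ nor $D_j$. Consider a step on a block $S\ni j$. If $A=0$ then no split occurs, so assume $A>0$.

The step lowers $A$ by at least $a_k$. If it is a split, it lowers $A$ by at least
$$a_k+\min\{a(L_k),a(R_k)\}\ \ge\ a_k+a(L_k)a(R_k)/A.$$
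Both statements also hold when $k=j$. Any three vertices of a tournament contain a directed path of length two. Summing over three-element subsets of $S$ and using $a_k\le1$, we get
$$\sum_{k\in S}a_k\,a(L_k)\,a(R_k)\ \ge\sum_{\{i,k,l\}\subseteq S}a_ia_ka_l=\frac{A^3-3A\sum_{k\in S} a_k^2+2\sum_{k\in S} a_k^3}6\ \ge\ \frac{A^3-3A^2}6 .$$
So the expected decrease of $A$ is at least
$$\frac1{|S|}\Big(A+\frac{A^2-3A}6\Big)=\frac A{|S|}\cdot\frac{A+3}6.$$

The function $f(A)=6\ln(1+A/3)$ is concave with $f'(A)=6/(A+3)$. Hence $f(A)$ decreases in expectation by at least $A/|S|$, which is the probability that the step is a split. Summing over the $n$ steps gives $\mathbb ED_j\le f(\|a\|_1)$. ∎

**Learning guarantees:** We combine Algorithm 1 with projected online gradient descent (OGD) on the losses (1).

**Theorem 4.2.** *Suppose a job's weight and size are revealed only when it finishes.*

1. *For every $X\in\mathcal X$, Algorithm 1 with $a=p/P$ takes $O(n^2)$ time, and every job $j$ satisfies*
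$$\big|\mathbb EC_j-\bar C_j(X)\big|\le6P\ln\Big(1+\frac{\|p\|_1}{3P}\Big)\le 6P\ln n .$$
*In particular, its expected cost is at most $U(X)+6WP\ln n$.*
2. *For any distribution over instances, a poly-time algorithm takes $O\big((\frac{WPn}\varepsilon)^2(n+\log\frac1\delta)\big)$ samples and, with probability at least $1-\delta$, returns a scheduler of expected cost at most $\min_{X\in\mathcal X}\mathbb EU(X)+6WP\ln n+\varepsilon$.*
3. *On any sequence of instances, OGD combined with Algorithm 1 takes $O(n^2)$ time per instance and has pairwise regret at most*
$$WP\big(n\sqrt{nT/8}+6T\ln n\big).$$

*Proof.* For the first part, the algorithm does not depend on $w$, so we may analyze it with $w$ equal to the unit vector $e_j$. The value then starts at $\bar C_j(X)$ and ends at $C_j$. Since $p_k=Pa_k$, expression (3) equals
$$P\big(\Pr[\text{split with }j\in L_k]-\Pr[\text{split with }j\in R_k]\big).$$
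Summing over the steps gives the identity
$$\mathbb EC_j=\bar C_j(X)+P\,\mathbb E\big[\#\{\text{splits with }j\in L_k\}-\#\{\text{splits with }j\in R_k\}\big].$$
The bracket has absolute value at most $D_j$, so Lemma 4.1 applies.

For the third part, run OGD on $[0,1]^{\binom n2}$, starting from the center. Every comparator is within Euclidean distance $n/\sqrt8$ of the start. By Lagrange's identity, the gradients satisfy
$$\sum_{i<j}g_{t,ij}^2=\|p_t\|_2^2\|w_t\|_2^2-\langle p_t,w_t\rangle^2\le nW^2P^2 . \tag{4}$$
With initial distance at most $D$, gradient norms at most $\Gamma$ and step size $D/(\Gamma\sqrt T)$, OGD has regret at most $D\Gamma\sqrt T$ [18]. Here this is $WPn\sqrt{nT/8}$. By the first part, following the predictions adds at most $6WP\ln n$ per instance.

The second part follows by applying Lemma A.1 to OGD and then using the first part. ∎

If no job carries much of the weight, it helps to use the observed weights as well (proof in A.3).

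**Proposition 4.3.** *If $\|w\|_\infty\le V$, then Algorithm 1 with $a=\frac12(p/P+w/V)$ satisfies*
$$|\mathbb EU(\pi)-U(X)|\le5\sqrt{VP\|w\|_1\|p\|_1\ln n}.$$
*For $V=O(W/n)$ this is $O(WP\sqrt{\log n})$.*

## 5 Lower bounds

**Following pairwise predictions:** We first show that Algorithm 1 is optimal up to a constant factor, and that committing in advance is exponentially worse.

**Theorem 5.1.** *For each statement below, there are a tournament $X$ and a distribution over instances with $U(X)=0$ for which the statement holds.*

1. *Every adaptive scheduler has expected cost at least $\frac13WP\lfloor\log_3n\rfloor$.*
2. *Every committed scheduler has expected cost at least $\frac13WP\lfloor n/3\rfloor$.*

*Proof.* We may fix the scheduler's randomness. All weights and sizes not specified below are zero.

For the first part, let $d=\lfloor\log_3n\rfloor$ and label $3^d$ of the jobs by $\mathbb Z_3^d$. Put $y\to z$ if $z_r=y_r+1$ at the first coordinate $r$ where they differ. Draw $h\in\mathbb Z_3^d$ uniformly and give it weight $W$. Give size $P$ to every $z\in\mathbb Z_3^d$ with $h\to z$. Then $\bar C_h(X)=0$, so $U(X)=0$.

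Fix $r\le d$ and condition on the prefix $(h_1,\dots,h_{r-1})$. The prefix determines the weight and size of every job that does not extend it. It therefore also determines the first job $z$ extending it that the scheduler runs. With probability $1/3$ we have $z_r=h_r+1$. In that event $z$ has size $P$, runs before $h$, and first differs from $h$ at coordinate $r$. Different values of $r$ give different such jobs, so $\mathbb EC_h\ge Pd/3$.

For the second part, take three classes of $m=\lfloor n/3\rfloor$ jobs, indexed by $\mathbb Z_3$, with all arcs pointing from class $c$ to class $c+1$. Draw $c$ uniformly. Give each job of class $c$ weight $W/m$ and each job of class $c+1$ size $P$, so that $U(X)=0$. Any order reverses an arc in each of the $m^3$ triangles that meet all three classes. Each arc lies in $m$ of these triangles, so at least $m^2$ arcs between classes are reversed. Each costs $WP/m$ with probability $1/3$. ∎

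**Regret:** The $\sqrt T$ terms in our bounds are also optimal, whatever the running time (proof in A.4).

**Theorem 5.2.** *Every informed learner has regret at least $WP(n-1)\sqrt T/13$ on some sequence. For $T\ge n$, every adaptive learner has regret at least $WP(n-1)\sqrt{nT}/7$ on some sequence.*

Drawing instances independently from Theorem 5.1 forces adaptive learners to have pairwise regret $\Omega(WPT\log n)$. Together with Theorems 4.2 and 5.2, this shows that their minimax pairwise regret is
$$\Theta\big(WP(n\sqrt{nT}+T\log n)\big)\qquad\text{for all }T\ge n.$$

**Computation:** Against permutations, the learner of [13] has no term linear in $T$. For efficient learners that cannot see the weights, such a term is unavoidable.

**Theorem 5.3.** *There is a constant $c>0$ such that, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, none of the following exists for any fixed $\varepsilon\in(0,1)$ and polynomial $q$:*

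1. *a committed learner with running time $\mathrm{poly}(n,T)$ and regret at most $WP(n^{1-\varepsilon}T+q(n)T^{1-\varepsilon})$;*
2. *an adaptive learner with running time $\mathrm{poly}(n,T)$ and regret at most $WP(cT+q(n)T^{1-\varepsilon})$;*
3. *a poly-time algorithm that, given a list of instances, finds with probability at least $1/2$ a permutation whose average cost is within $WPn^{1-\varepsilon}$ of the best.*

*Proof.* Take a loopless digraph with $N$ vertices and $M$ arcs. For a vertex order $\sigma$, let $b(\sigma)$ be the number of arcs $(u,v)$ with $v$ before $u$. Finding $b^*=\min_\sigma b(\sigma)$ is the NP-hard feedback arc set problem.

Create $m$ jobs for each vertex, so that $n=Nm$. The instance for arc $(u,v)$ gives weight $W/m$ to each job of $u$ and size $P$ to each job of $v$, and is zero elsewhere. Let $\bar U$ be the average cost over these $M$ instances. From a job order $\pi$, obtain a vertex order $\sigma_\pi$ by keeping one uniformly random job of each vertex. Then
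$$\bar U(\pi)=\frac{WPm}M\,\mathbb Eb(\sigma_\pi),\qquad\min_\pi\bar U(\pi)=\frac{WPm}M\,b^*, \tag{5}$$
where the minimum is attained by keeping the jobs of each vertex together.

Let $m=\lceil(4MN)^{1/\varepsilon}\rceil$, and suppose a random $\pi$ satisfies $\mathbb E\bar U(\pi)\le\min\bar U+2WPn^{1-\varepsilon}$. By (5),
$$\mathbb Eb(\sigma_\pi)-b^*\le2MNn^{-\varepsilon}\le1/2,$$
so $\sigma_\pi$ is optimal with probability at least $1/2$. Conditioning on the algorithm's success proves the third part.

For the first part, run the learner on $T=\lceil q(n)^{1/\varepsilon}\rceil$ independent uniformly random arcs. Its order $\pi_t$ is independent of the $t$-th arc, so $\mathbb EU_t(\pi_t)=\mathbb E\bar U(\pi_t)$. By the regret bound, $\pi_t$ for a uniformly random $t$ satisfies the supposition above.

For the second part, let $m=1$ and $T=\lceil(q(n)/c)^{1/\varepsilon}\rceil$, and again draw independent random arcs. In round $t$, simulate a copy of the learner, with the same random bits, on the all-zero instance. Let $\sigma_t$ be the order it produces. On the instance for $(u,v)$, the real run agrees with the simulation up to and including the choice of the first of $u$ and $v$. The real cost is thus $WP$ if $v$ precedes $u$ in $\sigma_t$, and zero otherwise.

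For a uniformly random $t$, the regret bound now gives $\mathbb Eb(\sigma_t)\le b^*+2cM$. By Markov's inequality, $b(\sigma_t)\le b^*+4cM$ with probability at least $1/2$. Since $M-b^*\ge M/2$, the forward arcs of $\sigma_t$ then form a $(1-8c)$-approximate maximum acyclic subgraph. Approximating that problem within some constant factor below one is NP-hard [5], so a small enough $c$ proves the claim. ∎

Allowing a multiplicative factor does not appear to help committed learners. If the benchmark in the first part is multiplied by a constant $\beta$, the same reduction gives an $O(\beta)$-approximation for feedback arc set. A recent preprint [16] shows that every constant factor is NP-hard for the equivalent directed feedback vertex set problem.

## 6 Conclusion and future work

The cost of efficiently learning job orders depends sharply on when the order is fixed. In units of $WP$, the long-run loss per instance is $n^{1-o(1)}$ under commitment (unless $\mathsf{NP}\subseteq\mathsf{BPP}$), $O(\log n)$ if finished jobs are observed, and zero if weights are visible.

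Two questions remain. First, the logarithm is tight against pairwise predictions, but against permutations we prove only a constant lower bound for efficient adaptive learners. Second, our lower bounds concern non-preemptive schedulers, and preemption might permit smaller losses. It would also be interesting to find other predictions that are hard to learn as fixed objects but easy to compete with once the algorithm may assemble them as it runs.

## References

[1] N. Ailon. Improved bounds for online learning over the permutahedron and other ranking polytopes. AISTATS, 2014. See also arXiv:1308.6797.

[2] N. Ailon, M. Charikar, A. Newman. Aggregating inconsistent information: ranking and clustering. JACM, 2008.

[3] N. Ailon, M. Mohri. An efficient reduction of ranking to classification. COLT, 2008. arXiv:0710.2889.

[4] C. Ambühl, M. Mastrolilli. Single machine precedence constrained scheduling is a vertex cover problem. Algorithmica, 2009.

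[5] P. Austrin, R. Manokaran, C. Wenner. On the NP-hardness of approximating ordering-constraint satisfaction problems. Theory of Computing, 2015.

[6] N. Cesa-Bianchi, A. Conconi, C. Gentile. On the generalization ability of on-line learning algorithms. IEEE Trans. Inf. Theory, 2004.

[7] W. Cohen, R. Schapire, Y. Singer. Learning to order things. JAIR, 1999.

[8] J. Cox, S. Ross, M. Rubinstein. Option pricing: a simplified approach. J. Financial Economics, 1979.

[9] M. Dinitz, S. Im, T. Lavastida, B. Moseley, S. Vassilvitskii. Algorithms with prediction portfolios. arXiv:2210.12438.

[10] M. Eliáš, H. Kaplan, Y. Mansour, S. Moran. Learning-augmented algorithms with explicit predictors. arXiv:2403.07413.

[11] T. Fujita, K. Hatano, S. Kijima, E. Takimoto. Online linear optimization for job scheduling under precedence constraints. ALT, 2015.

[12] E. Hazan, S. Kale, S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. COLT, 2012.

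[13] M. Khodak, M.-F. Balcan, A. Talwalkar, S. Vassilvitskii. Learning predictions for algorithms with predictions. NeurIPS, 2022. arXiv:2202.09312.

[14] R. Kleinberg, A. Niculescu-Mizil, Y. Sharma. Regret bounds for sleeping experts and bandits. Machine Learning, 2010.

[15] A. Lindermayr, N. Megow. Permutation predictions for non-clairvoyant scheduling. SPAA, 2022. arXiv:2202.10199.

[16] OpenAI. Constant-factor hardness of directed feedback vertex set. Preprint, github.com/openai/math, 2026.

[17] D. Suehiro, K. Hatano, S. Kijima, E. Takimoto, K. Nagano. Online prediction under submodular constraints. ALT, 2012.

[18] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## A Deferred proofs

### A.1 Online-to-batch conversion

We use the standard argument of [6], allowing predictions to depend on the weights.

**Lemma A.1.** *Suppose a learner chooses rules $w\mapsto X_t(w)\in\mathcal X$ from past instances, and that $\sum_tU_t(X_t(w_t))-\min_{X\in\mathcal X}\sum_tU_t(X)\le R_T$ on every sequence. On i.i.d. instances, with probability at least $1-\delta$, the rule $\hat X=\frac1T\sum_tX_t$ satisfies*
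$$\mathbb EU(\hat X(w))\le\min_{X\in\mathcal X}\mathbb EU(X)+\frac{R_T}T+WPn\sqrt{\frac{2\ln(1/\delta)}T}.$$

*Proof.* Let $X^*$ minimize $\mathbb EU(X)$, and let $Y_t=U_t(X_t(w_t))-U_t(X^*)\in[-WPn,WPn]$. By linearity of $U$, the excess cost of $\hat X$ is the average of the conditional means of the $Y_t$ given the past. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$ these means sum to at most $\sum_tY_t+WPn\sqrt{2T\ln(1/\delta)}$. Finally, $\sum_tY_t\le R_T$. ∎

### A.2 Proof of Corollary 3.4

For $i<j$, the order $\pi_y(w)$ puts $i$ before $j$ exactly when $w_i\ge\tau w_j$, where $\tau=y_i/y_j$. For each pair separately, choose $\tau>0$ to minimize $\sum_tg_{t,ij}\mathbf 1[w_{t,i}\ge\tau w_{t,j}]$. This can be done by sorting the sample. On a new instance, apply Lemma 3.2 to the tournament defined by these thresholds. By (1), the excess cost over any $\pi_y$ is the sum of the excess costs on the pairs.

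By symmetrization, the expected excess on one pair is at most
$$\frac2T\,\mathbb E\sup_\tau\sum_t\epsilon_t\,g_{t,ij}\mathbf 1[w_{t,i}\ge\tau w_{t,j}],$$
where the $\epsilon_t$ are independent uniform signs. The sets of samples selected by different $\tau$ are nested. Given the sample, the supremum is therefore at most a maximum of partial sums in a fixed order. By Doob's $L^2$ inequality, its mean is at most $2(\sum_tg_{t,ij}^2)^{1/2}$. The pair thus contributes at most $4(\mathbb Eg_{ij}^2/T)^{1/2}$. By Cauchy–Schwarz and (4), the total is at most
$$4\sqrt{\tbinom n2\,nW^2P^2/T}\le3WPn\sqrt{n/T}.\qquad∎$$

### A.3 Proof of Proposition 4.3

Rescale so that $V=P=1$, and put $A=\|a\|_1$, which we may assume is positive. For a set $B$, let $\theta_B=w(B)/a(B)\in[0,2]$, with $\theta_B=0$ if $a(B)=0$.

Consider a step on a block $S$, and let $v=w-\theta_Sa$. Since $p=2a-w$,
$$p_kw_i-p_iw_k=2(a_kw_i-a_iw_k)=2(a_kv_i-a_iv_k).$$
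Hence (3) equals $\frac2{|S|}\sum_{k\in S}a_k(v(L_k)-v(R_k))$, where $v(B)=a(B)(\theta_B-\theta_S)$. Summing over the steps gives
$$|\mathbb EU(\pi)-U(X)|\le2\,\mathbb E\sum_{(S,B)}a(B)\,|\theta_B-\theta_S|,$$
where the sum runs over all splits of a block $S$ and both parts $B\in\{L_k,R_k\}$.

By Lemma 4.1,
$$\mathbb E\sum_{(S,B)}a(B)=\sum_ja_j\,\mathbb ED_j\le6A\ln n.$$

Next consider $\sum_Ba(B)\theta_B^2$, summed over all blocks of the current partition, including the finished singletons. Refining a block $S$ into parts $B$ raises this quantity by exactly $\sum_Ba(B)(\theta_B-\theta_S)^2$. It starts at $\|w\|_1^2/A$ and ends at $\sum_jw_j\theta_{\{j\}}\le2\|w\|_1$. On every run, therefore,
$$\sum_{(S,B)}a(B)(\theta_B-\theta_S)^2\le2\|w\|_1-\frac{\|w\|_1^2}A=\frac{\|w\|_1\|p\|_1}A .$$
Cauchy–Schwarz now gives $|\mathbb EU(\pi)-U(X)|\le2\sqrt{6\|w\|_1\|p\|_1\ln n}$. Undoing the scaling and using $2\sqrt6<5$ completes the proof. ∎

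### A.4 Proof of Theorem 5.2

We use two facts. First, for $y\in\mathbb R^n$, minimizing over bijections $r:[n]\to[n]$ gives
$$\min_r\sum_jr(j)\,y_j=\sum_jy_j+\sum_{i<j}\min\{y_i,y_j\}=\frac{n+1}2\sum_jy_j-\frac12\sum_{i<j}|y_i-y_j|. \tag{6}$$
Second, let $Y$ be a sum of independent symmetric $\{0,\pm1\}$-valued variables, with total variance $s^2\ge1/2$. Then $\mathbb EY^4\le s^2+3s^4\le5s^4$. By Hölder's inequality,
$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge \frac s{\sqrt5}.$$

*Informed learners.* Let all weights be $W/n$, and let all sizes be independent and uniform on $\{0,P\}$. Whichever job is chosen next has conditional mean size $P/2$. So every learner has the same expected cost as a uniformly random order. Let $y_j$ be the number of rounds in which job $j$ has size $P$. A fixed order has total cost $\frac{WP}n\sum_jr(j)y_j$, where $r(j)$ is the position of $j$ counted from the end. Each $y_i-y_j$ has variance $T/2$. By (6), the expected regret is at least
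$$\frac{WP}{2n}\binom n2\sqrt{\frac T{10}}\ge\frac{WP(n-1)\sqrt T}{13}.$$

*Adaptive learners.* As in [1], let all sizes be $P$, and in each round put weight $W$ on a single uniformly random job. Until that job runs, the learner's observations are the same whichever job it is. Its position is therefore uniform, and the learner again has the expected cost of a random order. Let $y_j$ be the number of rounds in which job $j$ has the weight. A fixed order has total cost $WP\sum_jr(j)y_j$, where $r(j)$ is the position of $j$. Each $y_i-y_j$ has variance $2T/n\ge 2$. By (6), the expected regret is at least
$$\frac{WP}2\binom n2\sqrt{\frac{2T}{5n}}\ge\frac{WP(n-1)\sqrt{nT}}7 .$$

In both cases, some fixed sequence has regret at least the expectation. ∎
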